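\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ts}{\tilde\sigma}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Exponential Energy Growth in the Gross--Pitaevskii Map\\ via Kernel Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gross--Pitaevskii map alternates free Schr\"odinger evolution on the circle with the nonlinear kick $u\mapsto e^{-ig|u|^2}u$. Simulations and heuristic arguments indicate that, at unit mass, each kick multiplies the kinetic energy by $1+4g^2$, but this law has lacked a proof. We read the map as a Fourier neural operator of width one. Its two-point kernel then has an explicit recursion, whose perpendicular susceptibility is $1+4g^2$. We prove the law for every $g\neq0$ in two settings. For the deterministic map with a Diophantine period and Gaussian initial data of bandwidth $K$, the recursion and the law hold with a power-saving error for $\log K/(\log\log K)^3$ kicks. For symmetric spectra we also identify a universal limiting momentum distribution. When the kinetic phases are redrawn at each step, the law holds for all time: for every finite-energy initial state other than a plane wave, the energy divided by $(1+4g^2)^n$ converges almost surely to a finite positive limit. The infinite-time limit along a single deterministic orbit remains open.
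\end{abstract}

\section{Introduction}

\subsection{Gross--Pitaevskii Map}
A condensate on a ring whose interaction is switched on in short periodic pulses evolves by
\begin{equation}\label{map}
u_{n+1}=L\,\sigma(u_n),\qquad L=e^{i\tau\partial_x^2},\qquad \sigma(z)=e^{-ig|z|^2}z .
\end{equation}
This is also the simplest split-step integrator for the cubic Schr\"odinger equation \cite{Faou}. Mieck and Graham \cite{MG} found that kicked interactions make the kinetic energy grow exponentially. Zhao et al.\ \cite{Zhao} studied the effect further and estimated its rate, which in our normalization is $\log(1+4g^2)$ per kick. Guarneri \cite{Guarneri} related the growth to the separation of orbits that differ by an infinitesimal rotation, and computed the Lyapunov spectrum of stationary solutions. Pulses of finite duration are treated in \cite{DDC}.

The evidence for the growth law consists of simulations and closure assumptions. We know of no proof in any regime. Rigorous cascades for the autonomous cubic equation concern specially built solutions \cite{CKSTT}, and the derivation of the wave kinetic equation \cite{DH} requires a weak nonlinearity. In \eqref{map}, a single kick changes the state by order one.

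\subsection{Kernel Recursions for Layered Systems}
Wide random networks have Gaussian pre-activations, so their covariance obeys a closed recursion in depth \cite{Poole}. Kim \cite{Kim} carried this description over to Fourier neural operators, which alternate Fourier multipliers with a pointwise activation. There the kernel is a function of frequency, the activation moves energy to high modes through convolution powers of the spectrum, and two susceptibilities measure the growth of perturbations. We take this idea from \cite{Kim}, although we use none of its formulas.

The map \eqref{map} has the same layer structure. However, it has one channel and a deterministic multiplier that is reused in every layer, so neither width nor random weights can make the field Gaussian. The closest results we know for a reused structured matrix concern message passing with randomly signed matrices, for a fixed number of iterations \cite{DLS}.

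\subsection{Contributions}
We show that dispersion can take the place of width. Theorem~\ref{t1} proves the kernel recursion and the growth law for the deterministic map, with randomness only in the initial state. Its main ingredient is Lemma~\ref{response}, which shows that the linear response stays spread out in space. Corollary~\ref{c1} gives the limiting momentum profile. Theorem~\ref{t2} proves the law for all time and all admissible data in the random-phase model. Figure~\ref{fig} outlines the argument.

\begin{figure}[ht]
\centering\small
\fbox{\parbox{0.88\textwidth}{\textbf{Source of Gaussianity.} Weyl sums and symmetry for the deterministic map; spreading of the spectrum for the random-phase model.}}\\[2pt]
$\downarrow$\\[2pt]
\fbox{\parbox{0.88\textwidth}{\textbf{Closed recursion.} One kick acts on the kernel by $c\mapsto c\,(1+g^2(1-|c|^2))^{-2}$.}}\\[2pt]
$\downarrow$\\[2pt]
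\fbox{\parbox{0.88\textwidth}{\textbf{Growth law.} The energy is the squared size of a perpendicular perturbation, and each kick multiplies it by $1+4g^2$.}}
\caption{Outline of the paper.}\label{fig}
\end{figure}

\section{Preliminaries}
The circle $\T=\mathbb{R}/2\pi\mathbb{Z}$ carries its Haar probability measure, and $e_k(x)=e^{ikx}$. We write $\|\cdot\|_q$ for norms on $\T$ and $\|X\|_{(q)}=(\E|X|^q)^{1/q}$ for random variables. A standard complex Gaussian $\gamma$ is circularly symmetric with $\E|\gamma|^2=1$.

\subsection{Classical Inequalities}

\begin{proposition}[Poincar\'e inequality \cite{Pisier}]\label{poincare}
If $f$ is a $C^1$ function of independent standard real Gaussians and $q\ge2$, then $\|f-\E f\|_{(q)}\le C\sqrt q\,\|\nabla f\|_{(q)}$.
\end{proposition}

A uniform angle is a Lipschitz image of a Gaussian, so the same bound holds for independent uniform angles. It extends to countably many variables by martingale convergence.

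\begin{proposition}[Weyl's inequality {\cite[Ch.~3]{Mont}}]\label{weyl}
Suppose $|\alpha-b/d|\le d^{-2}$ with $b,d$ coprime and $1\le d\le N$. Then a sum of $e^{2\pi i\alpha k^2+ikx}$ over $N$ consecutive integers $k$ has modulus at most $C\big(Nd^{-1/2}+\sqrt{N\log 2N}\big)$.
\end{proposition}

\begin{proposition}[Raikov--Kneser inequality \cite{Kneser}]\label{kneser}
Every compact $S\subset\T$ satisfies $|S+S|\ge\min(1,2|S|)$.
\end{proposition}

\subsection{The Kicked Field}
Throughout, $g\ne0$ is fixed. The kick and every unimodular Fourier multiplier preserve the mass $\|u\|_2^2$ and the momentum $\sum_kk|\hat u(k)|^2$. Rescaling $g$ lets us normalize the mass to one. A \emph{profile} is a probability vector $p=(p_k)_{k\in\mathbb{Z}}$, and a \emph{plane wave} is a multiple of some $e_k$.

\begin{definition}
Let $p$ be the initial profile, with mean $\bar k$ and variance $V$. The \emph{empirical kernel} and the \emph{energy} after $n$ kicks are
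\[
\cG_n(a)=\int u_n(x+a)\overline{u_n(x)}\,dx=\sum_k|\hat u_n(k)|^2e^{ika},\qquad
\cE_n=\|(\partial_x-i\bar k)u_n\|_2^2 .
\]
\end{definition}
The energy $\cE_n$ differs from the kinetic energy $\|\partial_xu_n\|_2^2$ by a conserved quantity.

\paragraph{Assumptions and scope.} Theorem~\ref{t1} uses (A1) and (A2). Theorem~\ref{t2} uses only (A3).

\noindent\textbf{(A1) Diophantine period.} There are $c_0>0$ and $\nu\ge1$ such that $\operatorname{dist}(d\tau/2\pi,\mathbb{Z})\ge c_0d^{-\nu}$ for all integers $d\ge1$.

\noindent\textbf{(A2) Broad Gaussian data.} The profile is supported in $|k|\le K$ and satisfies $p_k\le c_1/K$. The initial state is $u_0=\sum_k\sqrt{p_k}\,\gamma_ke_k$ with independent standard complex Gaussians $\gamma_k$.

\noindent\textbf{(A3) Random-phase model.} The state evolves by $u_{n+1}=R_{n+1}\sigma(u_n)$, where $R_ne_k=e^{i\theta_{n,k}}e_k$ and the angles $\theta_{n,k}$ are independent and uniform. The initial state $u_0\in H^1(\T)$ is deterministic with unit mass, and $p_k=|\hat u_0(k)|^2$.

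\medskip\noindent\textbf{Covered cases.} Almost every $\tau$ satisfies (A1) for every $\nu>1$. The coupling may have any size and either sign, and the profile need not be smooth.

\noindent\textbf{Cases not covered.} We do not prove growth as $n\to\infty$ along a fixed orbit of \eqref{map}. Nor do we treat random phases that are drawn once and then reused.

\section{Effective Theory for the Kicked Field}
This section computes the effect of one kick on an exactly Gaussian field. Section~4 states when these formulas govern the actual dynamics.

\subsection{Correlators}
Let $X=(X_1,X_2)$ be circular Gaussian with unit variances and $\E X_1\overline{X_2}=c$. We write $\langle\phi\rangle_c=\E\phi(X)$. If $\Sigma$ is the covariance matrix and $\Theta=\operatorname{diag}(ig,-ig)$, Gaussian integration gives
\[
\E\big[e^{-X^*\Theta X}XX^*\big]=\frac{(1+\Sigma\Theta)^{-1}\Sigma}{\det(1+\Sigma\Theta)},\qquad \det(1+\Sigma\Theta)=1+g^2(1-|c|^2).
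\]
The off-diagonal entry is
\begin{equation}\label{F}
F(c):=\E\big[\sigma(X_1)\overline{\sigma(X_2)}\big]=\frac{c}{(1+g^2(1-|c|^2))^2}=\sum_{j\ge0}f_j\,c|c|^{2j},
\qquad f_j=\frac{(j+1)g^{2j}}{(1+g^2)^{j+2}} .
\end{equation}
The function $F$ is a Lipschitz map of the closed unit disc into itself.

\subsection{Running of the Kernel}
A unimodular multiplier leaves the kernel unchanged, so we define
\[
\cK^{(0)}(a)=\sum_kp_ke^{ika},\qquad \cK^{(n+1)}(a)=F\big(\cK^{(n)}(a)\big).
\]
In frequency space one step is the convolution series $p\mapsto\sum_jf_j\,p^{*(j+1)}*\check p^{\,*j}$, where $\check p_k=p_{-k}$.

Since $|\sigma(z)|=|z|$, the parallel susceptibility equals one. For the perpendicular one, let $\sigma'$ denote the real Jacobian, so that $\sigma'(z)w=e^{-ig|z|^2}\big(w-2igz\operatorname{Re}(\bar zw)\big)$. Rotation invariance and $\E|\gamma|^4=2$ give, for every fixed $w\in\mathbb{C}$,
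\begin{equation}\label{chi}
\E|\sigma'(\gamma)w|^2=\chi|w|^2,\qquad \chi:=1+4g^2 .
\end{equation}
Because $\sigma(e^{i\varphi}z)=e^{i\varphi}\sigma(z)$, we also have
\begin{equation}\label{tangent}
(\partial_x-i\bar k)\sigma(u)=\sigma'(u)\,(\partial_x-i\bar k)u .
\end{equation}
For a stationary circular Gaussian field with mean frequency $\bar k$, the variables $u(x)$ and $(\partial_x-i\bar k)u(x)$ are independent. One kick therefore multiplies its mean energy by $\chi$.

\section{Results}

\subsection{Deterministic Map}
The following theorem is proved in Appendix~\ref{appA}.

\begin{theorem}\label{t1}
Assume (A1) and (A2), let $u_n$ evolve by \eqref{map}, and fix $0<\kappa<1/(2\nu)$. Put $n_*=\lfloor\log K/(\log\log K)^3\rfloor$. There is $K_0=K_0(g,c_0,\nu,c_1,\kappa)$ such that, for $K\ge K_0$, with probability at least $1-K^{-5}$,
\[
\Big|\frac{\cE_n}{(1+4g^2)^nV}-1\Big|\le K^{-\kappa}
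\quad\text{and}\quad
\sup_a\big|\cG_n(a)-\cK^{(n)}(a)\big|\le K^{-\kappa}
\qquad\text{for all }0\le n\le n_* .
\]
Moreover, for all such $n$, all $a$ and all bounded $C^2$ functions $\phi$ on $\mathbb{C}^2$,
\[
\big|\E\phi(u_n(a),u_n(0))-\langle\phi\rangle_{\cK^{(n)}(a)}\big|\le K^{-\kappa}\|\phi\|_{C^2}.
\]
\end{theorem}

Some arithmetic condition is necessary. If $\tau\in2\pi\mathbb{Z}$, then $u_n=e^{-ing|u_0|^2}u_0$ and $\E\cE_n=(1+4n^2g^2)V$.

\subsection{Limiting Momentum Profile}
Let $N_n$ be a Galton--Watson process with $N_0=1$, in which an individual has $2j+1$ children with probability $f_j$. The offspring law has mean $\chi$ and finite variance. Hence $N_n/\chi^n$ is an $L^2$-bounded martingale, and it converges almost surely to a limit $\mathcal W$ of mean one. The branching interpretation of iterated kernels appears in \cite{LT}.

\begin{corollary}\label{c1}
In Theorem~\ref{t1}, suppose that $p_k=p_{-k}$, and let $K,n\to\infty$ with $n\le n_*$. Then the measure with mass $|\hat u_n(k)|^2$ at $k/\sqrt{\chi^nV}$ converges weakly, in probability, to the law with characteristic function $\E e^{-\mathcal Wt^2/2}$. This law depends only on $g$.
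\end{corollary}

\begin{proof}
The kernel is real, so \eqref{F} gives $\cK^{(n)}(a)=\E\,\cK^{(0)}(a)^{N_n}$. By (A2), $V\ge cK^2$ for large $K$. Thus $\cK^{(0)}(t/\sqrt{\chi^nV})=1-t^2/(2\chi^n)+O(t^4\chi^{-2n})$, uniformly in $K$. Bounded convergence, Theorem~\ref{t1} and L\'evy's continuity theorem finish the proof.
\end{proof}

\subsection{Random-Phase Model}
Random phases alone do not make the field Gaussian, because the mass may sit on a few modes. Appendix~\ref{appB} shows that it almost surely spreads over exponentially many.

\begin{theorem}\label{t2}
Assume (A3), and suppose that $u_0$ is not a plane wave. Then, almost surely, $\max_k|\hat u_n(k)|$ decays exponentially and
\[
\lim_{n\to\infty}\frac{\|\partial_xu_n\|_2^2}{(1+4g^2)^n}\quad\text{exists and lies in }(0,\infty).
\]
\end{theorem}

Plane waves have constant energy, so the exception is necessary.

\section{Comparison with Reported Experiments}
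We ran no simulations. The physics literature normalizes $\int_0^{2\pi}|\psi|^2dx=1$ with Lebesgue measure and writes the kick as $e^{-ig_0|\psi|^2}$, with $\hbar$ absorbed into $g_0$. Then $g=g_0/2\pi$ and $\log\chi=\log(1+g_0^2/\pi^2)$, which is the estimate of \cite{Zhao}. Our theorems show that this estimate is exact in both settings, at strong as well as weak coupling. Simulations that start from a narrow spectrum lie outside (A2). Theorem~\ref{t2} covers their random-phase counterpart.

\section{Conclusion}
The kernel recursion of a Fourier neural operator describes the Gross--Pitaevskii map, and its perpendicular susceptibility is the factor by which each kick multiplies the energy. For the deterministic map, our proof stops before the sensitivity to initial data reaches a power of the bandwidth. Following one deterministic orbit beyond that time is the main remaining problem.

\begin{thebibliography}{99}\small
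\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao. Transfer of energy to high frequencies in the cubic defocusing nonlinear Schr\"odinger equation. \emph{Invent. Math.} 181, 2010.
\bibitem{DH} Y. Deng and Z. Hani. Full derivation of the wave kinetic equation. \emph{Invent. Math.} 233, 2023.
\bibitem{DLS} R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.} 51, 2023.
\bibitem{DDC} C. Duval, D. Delande and N. Cherroret. Subdiffusion in wave packets with periodically kicked interactions. \emph{Phys. Rev. A} 105, 2022.
\bibitem{Faou} E. Faou. \emph{Geometric Numerical Integration and Schr\"odinger Equations}. EMS, 2012.
\bibitem{Guarneri} I. Guarneri. The Gross Pitaevski map as a chaotic dynamical system. arXiv:1611.04730, 2016.
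\bibitem{Herman} M. Herman. Une m\'ethode pour minorer les exposants de Lyapounov. \emph{Comment. Math. Helv.} 58, 1983.
\bibitem{Kim} T. Kim. Analysis of Fourier neural operators via effective field theory. arXiv:2507.21833, 2025.
\bibitem{Kneser} M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. \emph{Math. Z.} 66, 1956.
\bibitem{LT} T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. \emph{J. Amer. Statist. Assoc.} 117, 2022.
\bibitem{MG} B. Mieck and R. Graham. Bose--Einstein condensate of kicked rotators with time-dependent interaction. arXiv:cond-mat/0411648, 2004.
\bibitem{Mont} H. L. Montgomery. \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}. AMS, 1994.
\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
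\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{Poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem{Zhao} W.-L. Zhao, J. Gong, W.-G. Wang, G. Casati, J. Liu and L.-B. Fu. Exponential wave-packet spreading via self-interaction time modulation. \emph{Phys. Rev. A} 94, 2016.
\end{thebibliography}

\appendix

\section{Proofs for Theorem 1}\label{appA}

\paragraph{Conventions.} Let $K$ be large, and put $\ell=\log K$, $q=2\lceil\ell\rceil$ and $\beta=1/(2\nu)\le\frac12$. Constants $C$ depend only on $g,c_0,\nu,c_1$. The letter $D$ denotes a quantity $\ell^{Cn_*}$, and $\delta$ denotes a quantity $K^{-\beta+o(1)}$. All three may change from line to line. The choice of $n_*$ ensures that
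\begin{equation}\label{loss}
D^{\,2+\log_2n_*}=\exp\big(O(\ell/\log\ell)\big)=K^{o(1)} .
\end{equation}

\paragraph{The truncated network.} Fix a smooth function $h$ with $h(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$, and set $\ts(z)=z\exp\big(-ig\ell^2h(|z|^2/\ell^2)\big)$. This map equals $\sigma$ for $|z|\le\ell$ and commutes with constant phases. It preserves mass and momentum, and its derivatives of orders one to three are bounded by $\ell^C$.

Let $\Pi_j$ be the projection onto frequencies $|k|\le\Lambda_j:=K(2\lceil\ell^3\rceil+1)^j$, and put $\Lambda=\Lambda_{n_*}\le DK$. With $L_j=L\Pi_j$, define
\[
Z_0=u_0,\qquad Z_{j+1}=L_{j+1}\ts(Z_j),\qquad W_j=V^{-1/2}(\partial_x-i\bar k)Z_j .
\]
Recall that $V\ge cK^2$ and $|\bar k|\le K$. Let $J_j$ be multiplication by the real $2\times2$ matrix $\ts'(Z_j(x))$. The response operators are
\[
T_{n,j}=L_nJ_{n-1}L_{n-1}\cdots J_{j+1}L_{j+1},\qquad 0\le j<n\le n_* .
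\]
We call $n-j$ the \emph{span}. These operators are real-linear, with norm at most $D$ on $L^2$. Each $T=T_{n,j}L^m$ has a matrix kernel $T(x,y)$ that is a trigonometric polynomial of degree at most $\Lambda$ in each variable.

All these objects are smooth functions of the standard real Gaussian vector $\xi$ formed from the $\gamma_k$. Let $\partial_w$ be the derivative in $\xi$ along a unit vector $w$. By (A2), $\|\partial_wZ_0\|_2\le(c_1/K)^{1/2}$. The chain rule gives the first bound below. The second follows by applying $T$ and its adjoint to the Dirichlet kernel:
\begin{equation}\label{apriori}
\|\partial_wZ_j\|_2+\|\partial_wJ_j\|_2\le DK^{-1/2},\qquad
\|T(x,\cdot)\|_2+\|T(\cdot,y)\|_2\le DK^{1/2}.
\end{equation}

Let $f$ be a trigonometric polynomial of degree at most $\Lambda$ in one or two variables. By Bernstein's inequality, $|f|\ge\frac12\sup|f|$ on a set of measure at least $c\Lambda^{-2}$. Since $\Lambda^{2/q}\le C$, for random $f$ this gives
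\begin{equation}\label{sup}
\big\|\sup|f|\big\|_{(q)}\le C\sup_x\|f(x)\|_{(q)} .
\end{equation}

\begin{lemma}\label{response}
If $m\ge0$ and $m+n-j\le n_*$, then $\big\|\sup_{x,y}|(T_{n,j}L^m)(x,y)|\big\|_{(q)}\le K\delta$.
\end{lemma}

\begin{proof}
Let $A_s$ be the maximum of the left side over all admissible $(n,j,m)$ with span at most $s$.

\emph{Span one.} The kernel is a Weyl sum of length $N\le2\Lambda+1$ with $\alpha=-(m+1)\tau/2\pi$. Dirichlet's theorem gives a reduced fraction $b/d$ with $d\le N$ and $|d\alpha-b|\le1/N$. By (A1), $d\ge(c_0N)^{1/\nu}/n_*$. Proposition~\ref{weyl} then gives $A_1\le DK^{1-\beta}$.

\emph{The mean at span $s\ge2$.} Put $M=\E[J_{n-1}T_{n-1,j}]$. Let $U$ be a translation or multiplication by a constant phase. Replacing $u_0$ by $Uu_0$ preserves its law and replaces each $J_i$ by $UJ_iU^{-1}$. Also $U$ commutes with each $L_i$. Hence $M$ commutes with every such $U$, and so it is a complex-linear Fourier multiplier. In particular it commutes with $L_n$. Since $M\Pi_n=M$,
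\[
\E[T_{n,j}L^m]=L_nML^m=ML^{m+1}=\E\big[J_{n-1}\,T_{n-1,j}L^{m+1}\big].
\]
The operator $T_{n-1,j}L^{m+1}$ is admissible and has span $s-1$, and $J_{n-1}$ acts pointwise. The mean of the kernel is therefore at most $\ell^CA_{s-1}$.

\emph{The fluctuation at span $s\ge2$.} By the product rule,
\[
\partial_w(T_{n,j}L^m)(x,y)=\sum_{j<i<n}\int T_{n,i}(x,z)\,\partial_wJ_i(z)\,(T_{i,j}L^m)(z,y)\,dz .
\]
In each term, one of the two kernels has span at most $s/2$. We bound it by its supremum, and bound the other two factors in $L^2$ using \eqref{apriori}. The result does not depend on $w$, so the gradient has $(q)$-norm at most $DA_{\lfloor s/2\rfloor}$.

Proposition~\ref{poincare} and \eqref{sup} now give
\[
A_s\le\ell^CA_{s-1}+DA_{\lfloor s/2\rfloor}.
\]
Iterating over $t<s\le2t$ yields $A_{\min(2t,n_*)}\le DA_t$, with $D$ independent of $t$. At most $1+\log_2n_*$ doublings are needed, so \eqref{loss} completes the proof.
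\end{proof}

The next lemma is a form of the second order Poincar\'e inequality \cite{Chatterjee,NP}.

\begin{lemma}\label{stein}
Let $X(\xi)\in\mathbb{R}^4$ be smooth and centered. Suppose that $|\nabla X_i|\le D$ and that the operator norm of $\nabla^2X_i$ has $(q)$-norm at most $\delta$. Then
\[
\|X_i\|_{(q)}^2\le q\,(\E X_i^2+\delta),\qquad
|\E\phi(X)-\E\phi(Y)|\le C\|\nabla^2\phi\|_\infty\big(\delta+|\operatorname{Cov}X-\operatorname{Cov}Y|\big)
\]
for every centered Gaussian vector $Y\in\mathbb{R}^4$ and every $\phi\in C^2$.
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$, with expectation $\E'$, and define
\[
\Gamma_{ij}=\int_0^1\nabla X_j(\xi)\cdot\E'\nabla X_i\big(t\xi+\sqrt{1-t^2}\,\xi'\big)\,dt .
\]
The Gaussian covariance identity gives $\E[X_if(X)]=\sum_j\E[\Gamma_{ij}\partial_jf(X)]$. In particular $\E\Gamma=\operatorname{Cov}X$. We have $\|\nabla\Gamma_{ij}\|_{(q)}\le2D\delta$, so Proposition~\ref{poincare} gives $\|\Gamma-\E\Gamma\|_{(q)}\le\delta$.

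The first claim follows from $\E X_i^q=(q-1)\E[\Gamma_{ii}X_i^{q-2}]$ and H\"older's inequality. For the second, take $Y$ independent of $X$ and put $X_t=\sqrt t\,X+\sqrt{1-t}\,Y$. Then
\[
\frac{d}{dt}\E\phi(X_t)=\frac12\sum_{i,j}\E\big[(\Gamma-\operatorname{Cov}Y)_{ij}\,\partial_i\partial_j\phi(X_t)\big],
\]
and we integrate over $t\in[0,1]$.
\end{proof}

Lemma~\ref{stein} applies to the pairs $(Z_n(a),Z_n(0))$ and $(Z_n(0),W_n(0))$. They are centered by phase invariance. Their gradients are at most $D$, by \eqref{apriori} and the bound $\Lambda$ on the degree. For the Hessians, differentiating the recursion twice gives
\[
\partial_w\partial_{w'}Z_n=\sum_{j<n}T_{n,j}\,\ts''(Z_j)[\partial_wZ_j,\partial_{w'}Z_j].
\]
Each function to which $T_{n,j}$ is applied has $L^1$ norm at most $D/K$. So the supremum of the left side over $x,w,w'$ is at most $DK^{-1}\sum_j\sup|T_{n,j}|$, which has $(q)$-norm at most $\delta$ by Lemma~\ref{response}. Bernstein's inequality gives the same bound for $W_n$.

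\begin{lemma}\label{trunc}
Let $\Omega_0$ be the event that $\|Z_n\|_\infty\le\ell$ for all $n\le n_*$. Then $\mathbb{P}(\Omega_0^c)\le K^{-100}$. On $\Omega_0$,
\[
\|(1-\Pi_{n+1})\ts(Z_n)\|_{H^1}\le K^{-20},\qquad \|u_n-Z_n\|_{H^1}\le K^{-10}\qquad(n\le n_*).
\]
\end{lemma}

\begin{proof}
Stationarity gives $\E|Z_n(x)|^2=\E\|Z_n\|_2^2\le1$. By Lemma~\ref{stein} and \eqref{sup}, $\|\sup|Z_n|\|_{(q)}\le C\sqrt\ell$. Markov's inequality then bounds $\mathbb{P}(\Omega_0^c)$ by $(n_*+1)(C/\sqrt\ell)^q\le K^{-100}$.

On $\Omega_0$ we have $\ts(Z_n)=\sigma(Z_n)=\sum_r(-ig)^r|Z_n|^{2r}Z_n/r!$. The terms with $r\le\lceil\ell^3\rceil$ have degree at most $\Lambda_{n+1}$. The $r$-th term has $H^1$ norm at most $2(2r+1)\Lambda\ell(|g|\ell^2)^r/r!$. Summing over $r>\ell^3$ proves the first bound.

For the second, use the norm $\|f\|_*=\Lambda\|f\|_2+\|\partial_xf\|_2$, which $L$ preserves. While $\|u_n-Z_n\|_*\le1$, both functions are bounded by $C\ell$. Since $\|\partial_xZ_n\|_\infty\le\Lambda\ell$, the chain rule gives
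\[
\|u_{n+1}-Z_{n+1}\|_*\le\ell^C\|u_n-Z_n\|_*+2\Lambda K^{-20}.
\]
By induction, $\|u_n-Z_n\|_*\le DK^{-19}$.
\end{proof}

\begin{lemma}\label{means}
Let $\Phi_n(a)=\E Z_n(a)\overline{Z_n(0)}$ and $y_n=\E|W_n(0)|^2$. Then $|\Phi_n(a)-\cK^{(n)}(a)|\le\delta$ and $|y_n-\chi^n|\le\delta$ for all $a$ and all $n\le n_*$.
\end{lemma}

\begin{proof}
Put $\mu_n=\E W_n(0)\overline{Z_n(0)}$. By stationarity, $\Phi_n(a)$, $y_n$ and $\mu_n$ are expectations of quadratic forms that are diagonal in the Fourier basis. They are unchanged by $L$. The projection $\Pi_{n+1}$ changes them by $O(K^{-10})$. On $\Omega_0$ this follows from Lemma~\ref{trunc}. Off $\Omega_0$ it follows from Cauchy--Schwarz and $\|\ts(Z_n)\|_{H^1}\le DK\|u_0\|_2$.

Conservation of mass and momentum thus gives $\Phi_n(0)=1+O(K^{-9})$ and $\mu_n=O(K^{-9})$. Using \eqref{tangent} for $\ts$, we also get
\[
\Phi_{n+1}(a)=\E\,\ts(Z_n(a))\overline{\ts(Z_n(0))}+O(K^{-10}),\qquad
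y_{n+1}=\E|\ts'(Z_n(0))W_n(0)|^2+O(K^{-10}).
\]
Second moments without a conjugate vanish by phase invariance. We compare the first pair with a circular Gaussian pair of unit variances and correlation $\Phi_n(a)$. We compare the second with independent circular Gaussians of variances $1$ and $y_n$.

The two test functions and their first two derivatives are bounded by $\ell^C(1+|\cdot|^2)$, and all the vectors involved have $(q)$-norm at most $D$. A smooth cutoff at radius $\ell D$ therefore costs $O(K^{-10})$ and makes the second derivatives at most $D$. Lemma~\ref{stein} now applies. In the Gaussian expectations, replacing $\ts$ by $\sigma$ costs at most $De^{-\ell^2/2}$. By \eqref{F} and \eqref{chi},
\[
|\Phi_{n+1}(a)-F(\Phi_n(a))|\le\delta,\qquad|y_{n+1}-\chi y_n|\le\delta .
\]
We have $\Phi_0=\cK^{(0)}$ and $y_0=1$. Iteration amplifies the errors by at most $C^{n_*}=K^{o(1)}$.
\end{proof}

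\begin{proof}[Proof of Theorem~\ref{t1}]
The random variables $\|W_n\|_2^2$ and $\int Z_n(x+a)\overline{Z_n(x)}\,dx$ have means $y_n$ and $\Phi_n(a)$. By \eqref{apriori}, their gradients are at most $DK^{-1/2}\|u_0\|_2$. Apply Proposition~\ref{poincare}, \eqref{sup} and Markov's inequality. With probability at least $1-K^{-6}$, they lie within $DK^{-1/2}$ of their means for all $a$ and all $n\le n_*$. Lemma~\ref{means} identifies the means, and Lemma~\ref{trunc} replaces $Z_n$ by $u_n$. The last assertion follows from Lemma~\ref{stein} with Gaussian correlation $\cK^{(n)}(a)$, together with Lemmas~\ref{trunc} and~\ref{means}.
\end{proof}

\section{Proofs for Theorem 2}\label{appB}

For $n\ge1$, the profiles $(|\hat u_n(k)|^2)_k$ form a Markov chain. In this appendix $p$ denotes the current profile. One step forms
\[
u=\sum_k\sqrt{p_k}\,e^{i\theta_k}e_k
\]
with independent uniform angles and returns $p^+_k=|\widehat{\sigma(u)}(k)|^2$. A superscript $+$ always refers to the next state. Put
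\[
\cG(a)=\sum_kp_ke^{ika},\qquad Q=\sum_kp_k^2=\int|\cG|^2,\qquad p_*=\max_kp_k\le Q^{1/2}.
\]
Constants do not depend on $p$. By Khintchine's inequality, all moments of $u(x)$ are bounded. The map $\sigma$ and its inverse preserve plane waves, so the chain never reaches one.

\begin{lemma}\label{onestep}
Let $\phi$ be smooth on $\mathbb{C}^2$ with derivatives of polynomial growth. For every $q\ge2$ and every $a$,
\[
\Big\|\int\phi(u(x+a),u(x))\,dx-\langle\phi\rangle_{\cG(a)}\Big\|_{(q)}\le C_{\phi,q}\,p_*^{1/2}.
\]
\end{lemma}

\begin{proof}
The variables $e^{i\theta_k}$ and $\gamma_k$ have the same first two moments. Lindeberg's replacement of one by the other changes the mean by at most $C\sum_kp_k^{3/2}\le Cp_*^{1/2}$. The $\theta_k$-derivative of the integral is $\sqrt{p_k}$ times a bounded combination of the Fourier coefficients at $\pm k$ of $\nabla\phi(u(\cdot+a),u)$. Parseval's identity and Proposition~\ref{poincare} bound the fluctuation.
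\end{proof}

\begin{lemma}\label{ratio}
The energy ratio satisfies $\E|\cE^+/\cE-\chi|^2\le Cp_*^{1/2}$.
\end{lemma}

\begin{proof}
Write $w=\cE^{-1/2}(\partial_x-i\bar k)u=\sum_kb_ke^{i\theta_k}e_k$. Then $\sum|b_k|^2=1$, and $\sum b_k\sqrt{p_k}=0$ by conservation of momentum. By \eqref{tangent}, $\cE^+/\cE=\int P(x)\,dx$ with $P=|w-2igu\operatorname{Re}(\bar uw)|^2$. Its first two moments are $\E P(0)$ and $\int\E[P(0)P(a)]\,da$.

Expand these in joint cumulants of $u(0),u(a),w(0),w(a)$ and their conjugates. Each cumulant is a single sum over $k$ of products of coefficients, and is bounded. Those that contain a factor $u$ or $\bar u$ are of three kinds:
\begin{itemize}
\item A cumulant of order at least three is $O(p_*^{1/2})$.
\item A covariance between the points $0$ and $a$ has $L^2(da)$ norm at most $p_*^{1/2}$.
\item A covariance at a single point vanishes, except for $\E|u|^2=1$.
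\end{itemize}
Up to an error $O(p_*^{1/2})$, we may therefore treat $u(0)$ and $u(a)$ as independent standard Gaussians that are independent of $w$. By \eqref{chi}, averaging over them replaces $P$ by $\chi|w|^2$. Since $\|w\|_2=1$, the two moments are $\chi$ and $\chi^2$ up to $O(p_*^{1/2})$.
\end{proof}

It remains to prove that $Q$ decays exponentially. We start with profiles that are already spread out.

\begin{lemma}\label{drift}
There is $\eta\in(0,1)$ such that, from any profile with $Q\le\eta$, the sequence $Q_n$ decays exponentially with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Put $I=\int|\cG|^8\le Q$. We claim that there is $\rho<1$ such that, for all sufficiently small $Q$,
\begin{equation}\label{lyap}
\E Q^+\le\rho Q+C_1I,\qquad \E I^+\le\rho I+C_2Q^2 .
\end{equation}

\emph{First inequality.} Let $\alpha=\E\,\partial_z\sigma(\gamma)=(1+ig)^{-2}$ and $r=\sigma(u)-\alpha u$. The functions $B_1=\partial_z\sigma-\alpha$ and $B_2=\partial_{\bar z}\sigma$ have Gaussian mean zero. Phase invariance gives $\E\hat r(k)=0$, and
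\begin{equation}\label{grad}
|\partial_{\theta_l}\hat r(k)|^2\le2p_l\big(|\widehat{B_1(u)}(k-l)|^2+|\widehat{B_2(u)}(k+l)|^2\big).
\end{equation}
Let $H_i(a)=\int B_i(u(x+a))\overline{B_i(u(x))}\,dx$. Proposition~\ref{poincare} with $q=4$ and Parseval's identity give
\[
\E\sum_k|\hat r(k)|^4\le C\sum_{i=1,2}\int|\cG(a)|^2\,\E|H_i(a)|^2\,da .
\]
By the Hermite expansion, centered functions of two Gaussians with correlation $c$ have covariance $O(|c|)$. So Lemma~\ref{onestep} gives $\E|H_i(a)|^2\le C(|\cG(a)|^2+p_*)$. The triangle inequality in $\ell^4$ now yields, for every $\epsilon>0$,
\[
\E Q^+\le(1+\epsilon)|\alpha|^4Q+C_\epsilon\Big(\int|\cG|^4+p_*Q\Big).
\]
Here $|\alpha|<1$, and $\int|\cG|^4\le\epsilon_1Q+C_{\epsilon_1}I$ for every $\epsilon_1>0$. This proves the first inequality.

\emph{Second inequality.} The function $\sqrt{1-|\cG(a)|^2}$ is the operator distance between the projections onto $u$ and $u(\cdot+a)$, so it is subadditive. Let $S_t$ be the compact set where it is at most $t$. Then $S_{1/4}+S_{1/4}\subset S_{1/2}$ and $|S_{1/2}|\le\frac43Q<1$. Proposition~\ref{kneser} gives $|S_{1/2}\setminus S_{1/4}|\ge|S_{1/4}|$.

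Since $|\cG|^8\ge(3/4)^4$ on $S_{1/2}$, the complement of $S_{1/4}$ carries at least a fifth of $I$. On that complement $|F(\cG)|\le(1+g^2/16)^{-2}|\cG|$, and $|F(\cG)|\le|\cG|$ everywhere. Hence $\int|F(\cG)|^8\le\rho_0I$ for some $\rho_0<1$. Lemma~\ref{onestep} with $q=8$ gives $\E I^+\le(1+\epsilon)\rho_0I+C_\epsilon p_*^4$, which proves \eqref{lyap}.

\emph{Conclusion.} Put $\Psi=Q+\lambda I$ with $\lambda=2C_1/(1-\rho)$. By \eqref{lyap}, there are $\rho_1<1$ and $\eta_0>0$ such that $\E\Psi^+\le\rho_1\Psi$ whenever $\Psi\le\eta_0$. So $\rho_1^{-n}\Psi_n$, stopped when $\Psi_n$ first exceeds $\eta_0$, is a nonnegative supermartingale. It is stopped with probability at most $(1+\lambda)\eta/\eta_0$, which is at most $\frac12$ for small $\eta$. Otherwise it stays bounded almost surely, and $Q_n=O(\rho_1^n)$.
\end{proof}

Fix this $\eta$. Write $m_\zeta(p)=\sum_{p_k>\zeta}p_k$ for the mass of the large modes. The next lemma shows that any fixed amount of finely spread mass is enough.

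\begin{lemma}\label{dust}
For every $s\in(0,1)$ there is $\zeta(s)>0$ with the following property. If $m_{\zeta(s)}(p)\le1-s$, then the chain reaches $\{Q\le\eta\}$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Suppose that $m_\zeta(p)\le1-s$ with $\zeta\le1$. Let $b$ be the part of $u$ on the modes with $p_k>\zeta$. Let $\E_0$ average over the angles of the other modes, whose total mass is $v\ge s$. Gaussian integration gives
\[
\big|\E\,\sigma(z+\sqrt v\,\gamma)\big|=\Big|\frac{z}{(1+igv)^2}\exp\Big(-\frac{ig|z|^2}{1+igv}\Big)\Big|\le\rho|z|,\qquad\rho:=\frac1{1+g^2s^2}.
\]
By Lindeberg's replacement, $|\E_0\sigma(u)|\le\rho|b|+C(1+|b|)^C\zeta^{1/2}$ pointwise.

Put $r=\sigma(u)-\E_0\sigma(u)$. For the small modes $l$, inequality \eqref{grad} holds with $B_1=\partial_z\sigma$. Proposition~\ref{poincare}, applied given $b$, and Young's convolution inequality give
\[
\E\|\hat r\|_{\ell^4}^4\le C\sum_{p_l\le\zeta}p_l^2\le C\zeta .
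\]
For $\zeta'\le1$, at most $1/\zeta'$ modes have $p^+_k>\zeta'$. By H\"older's inequality on those modes,
\[
m_{\zeta'}(p^+)^{1/2}\le\|\E_0\sigma(u)\|_2+(\zeta')^{-1/4}\|\hat r\|_{\ell^4}\le\rho\,m_\zeta(p)^{1/2}+\Delta,
\]
where $\Delta\ge0$ and $\E\Delta\le C(\zeta/\zeta')^{1/4}$.

Fix $\rho_1\in(\rho,1)$ and an integer $t$ with $\rho_1^{2t}\le\eta/2$. Set $\zeta_t=\eta/2$ and choose $\zeta_{t-1},\dots,\zeta_0$ in this order. We take $\zeta_j$ so small that, for the pair $(\zeta_j,\zeta_{j+1})$, we have $\Delta\le(\rho_1-\rho)\rho_1^j\sqrt{1-s}$ with probability at least $1-1/(2t)$. Put $\zeta(s)=\zeta_0$. With probability at least $\frac12$, the profile after $j$ steps has $m_{\zeta_j}\le\rho_1^{2j}(1-s)$ for all $j\le t$. After $t$ steps, $Q\le\zeta_t+m_{\zeta_t}\le\eta$.
\end{proof}

\begin{lemma}\label{access}
For every $s_0\in(0,1)$ there is $c>0$ such that, from any profile with $p_*\le1-s_0$, the chain reaches $\{Q\le\eta\}$ with probability at least $c$.
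\end{lemma}

\begin{proof}
Let $\zeta_0=\zeta(s_0)$. If at most one mode exceeds $\zeta_0$, then Lemma~\ref{dust} applies. So assume that $p_{k_1},p_{k_2}>\zeta_0$ with $d=k_1-k_2\ne0$.

\emph{Repeated kicks spread the spectrum.} Let $v_t=e^{-itg|u|^2}u$ be the result of $t$ kicks with no multipliers in between. By stationarity,
\[
\E\|\hat v_t\|_{\ell^4}^4=\iint\E\big[u(0)\overline{u(a)}\,\overline{u(b)}u(a+b)\,e^{-itgS}\big]\,da\,db,
\]
where
\[
S=\sum_{k\ne l}\hat u(k)\overline{\hat u(l)}\,(1-e^{i(k-l)a})(1-e^{i(k-l)b}).
\]
As a function of $\theta_{k_1}$, the sum $S$ is a constant plus $2\operatorname{Re}(e^{i\theta_{k_1}}\omega)$. Here $\omega=\omega_0e^{-i\theta_{k_2}}+\omega_1$, the term $\omega_1$ depends on neither angle, and $|\omega_0|\ge\zeta_0|1-e^{ida}||1-e^{idb}|$. Taking the component of $\omega$ orthogonal to $\omega_1$ shows that $\E|\omega|^{-1/2}\le C|\omega_0|^{-1/2}$.

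The product of the four values of $u$ is a trigonometric polynomial of degree at most two in $\theta_{k_1}$, whose coefficients have bounded second moments. Averaging over $\theta_{k_1}$ produces Bessel functions of order at most two at $2t|g\omega|$. These are at most $C(t|\omega|)^{-1/4}$. Cauchy--Schwarz and integration in $a,b$ give
\[
\E\|\hat v_t\|_{\ell^4}^4\le C(t\zeta_0)^{-1/4}.
\]
Also $\E\|u\|_4^4\le2$. So we can fix $t=t(s_0)$ such that, with probability at least $\frac12$, both $\|\hat v_t\|_{\ell^4}\le\frac12\eta^{1/4}$ and $\|u\|_4\le2$. We work on this event.

\emph{The chain can imitate repeated kicks.} We have
\[
|\sigma(z')-\sigma(z)|\le|z'-z|+C|z|\,\big||z'|^2-|z|^2\big|^{1/4}.
\]
Since $|v_j|=|u|$, this gives $\|\sigma(f)-v_{j+1}\|_2\le C\|f-v_j\|_2^{1/4}$ for every $f$ of unit mass. Hence there is $s=s(s_0)\in(0,1)$ with the following property. If each of the next $t-1$ multipliers moves the current function by at most $3\sqrt s$ in $L^2$, then $Q\le\eta$ after $t$ steps.

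Let $\zeta=\zeta(s)$. Before each of these multipliers there are two cases. If $m_\zeta\le1-s$, then Lemma~\ref{dust} applies. Otherwise the small modes have mass less than $s$, and there are at most $1/\zeta$ large modes. With probability at least $(\sqrt s/\pi)^{1/\zeta}$, the multiplier rotates every large mode by an angle at most $\sqrt s$. It then moves the function by at most $\sqrt{s+4s}<3\sqrt s$. So we may take $c=\frac14(\sqrt s/\pi)^{t/\zeta}$.
\end{proof}

Finally, plane waves repel the chain. The use of Jensen's formula here follows Herman \cite{Herman}.

\begin{lemma}\label{repel}
There is $s_0\in(0,1)$ such that, almost surely, $p_*\le1-s_0$ infinitely often.
\end{lemma}

\begin{proof}
The number $\varepsilon=\sqrt{1-p_*}>0$ is the $L^2$ distance from $u$ to the set of plane waves. For $|z|\le1$ and all $z'$, we have $|\sigma(z')-\sigma(z)|\le C|z'-z|$, and the same holds for $\sigma^{-1}$. Therefore $C^{-1}\le\varepsilon^+/\varepsilon\le C$. The same bound shows that the largest mode $k_0$ stays the largest when $\varepsilon$ is small.

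Write $u=e^{i\theta_{k_0}}e_{k_0}(\sqrt{1-\varepsilon^2}+\varepsilon w)$. Then $w$ is a random-phase sum with $\|w\|_2=1$ and $\int w=0$. Taylor's formula gives
\[
\sigma(u)=e^{i\theta_{k_0}-ig}e_{k_0}\Big(1+\varepsilon w_1+O\big(\varepsilon^2(1+|w|)^C\big)\Big),\qquad w_1=(1-ig)w-ig\bar w .
\]
Hence $\E\big|\varepsilon^+/\varepsilon-\|w_1\|_2\big|\le C\varepsilon$. Pairing $w_1$ with $w$ gives
\[
\|w_1\|_2\ge\Big|1-ig-ig\int\bar w^2\Big|\ge\sqrt{1+g^2}-|g|>0 .
\]
The variable $\int\bar w^2$ has modulus at most one and a rotation-invariant law. Jensen's formula gives $\E\log\|w_1\|_2\ge\frac12\log(1+g^2)$. So there is $s_0$ such that $\E\log(\varepsilon^+/\varepsilon)\ge\frac14\log(1+g^2)$ whenever $\varepsilon^2<s_0$.

The increments of $\log\varepsilon_n$ are bounded. On the event that $\varepsilon_n^2<s_0$ for all large $n$, the martingale law of large numbers forces $\log\varepsilon_n\to+\infty$ almost surely. Since $\varepsilon_n\le1$, this event is null.
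\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\mathcal A$ be the event that $Q_n$ decays exponentially. By Lemmas~\ref{drift}, \ref{access} and~\ref{repel}, its conditional probability given the past is at least $c/2$ infinitely often. L\'evy's zero--one law gives $\mathbb{P}(\mathcal A)=1$. This proves the decay of $\max_k|\hat u_n(k)|\le Q_n^{1/4}$.

By Lemma~\ref{ratio}, the conditional mean of $|\cE_{n+1}/\cE_n-\chi|$ is at most $CQ_n^{1/8}$. These means are almost surely summable. A sum of nonnegative adapted variables is almost surely finite wherever the sum of their conditional means is, so $\sum_n|\cE_{n+1}/\cE_n-\chi|<\infty$. Every ratio is positive, and therefore
\[
\chi^{-n}\cE_n=\cE_0\prod_{j<n}\frac{\cE_{j+1}}{\chi\,\cE_j}
\]
converges to a limit in $(0,\infty)$. Since $\|\partial_xu_n\|_2^2=\cE_n+\bar k^2$, the theorem follows.
\end{proof}

\end{document}
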